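\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\SO}{\operatorname{SO}}
\newcommand{\SE}{\operatorname{SE}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{One Hybrid Agent Suffices for Global Pose Synchronization on $SE(3)$ over Connected Graphs under Generic Rotation--Translation Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The synergistic schemes for global pose synchronization on $\SE(3)$ need an acyclic graph and a switching variable on every edge. We show that a non-diagonal weighting matrix in the potential function can remove both requirements. Let fully actuated rigid bodies run the smooth gradient law with velocity damping on any connected undirected graph. Under an explicit generic condition on the weighting matrix, inertias and gains, a hybrid output feedback added at one arbitrary agent makes synchronization globally asymptotically stable, with finitely many jumps. For identical non-spherical bodies with equal gains, almost every weighting matrix qualifies. Each agent transmits one scalar. Without communication, one still obtains global convergence and practical stability. These controllers use a model of the network; a time-varying version of the first one does not. For a block diagonal weighting matrix the conclusion fails: for every $r$ there is a connected graph on which no inputs at any $r$ agents achieve global synchronization. The controllers use large oscillatory inputs, and we give no bound on their size.
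\end{abstract}

\end{frontmatter}

\section{Introduction}
A standard way to synchronize multiple rigid body systems (MRBSs) is to let each body descend a potential function of its relative poses and damp its own velocity. This law is smooth and passive, and it requires no knowledge of the network. However, it is not globally convergent. The topology of $\SO(3)$ rules out global asymptotic stability (GAS) under smooth time-invariant feedback \citep{bhat}. On graphs with cycles there may even be stable \emph{twisted states}, in which the attitudes along a cycle trace a noncontractible loop \citep{markdahl}. Almost global results on general graphs have been obtained by changing the law of every agent, through auxiliary variables \citep{sarlette} or reshaped costs \citep{tron}.

Hybrid feedback gives GAS on trees. This was shown for attitudes by \citet{mayhew} and \citet{boughellaba}, and for poses by \citet{lin}, who build on the auxiliary scalar of \citet{wang}. \citet{lin2} add a velocity-free scheme. All these designs attach a switching variable to each edge, and the last two papers list general graphs as future work. They also admit a weighting matrix whose off-diagonal block $b$ couples rotation and translation, because such matrices arise from landmarks. Their construction arranges that this coupling does not affect the jumps. This leaves two questions. Does the coupling achieve anything that a decoupled design on $\SO(3)\times\RR^3$ cannot? How many agents really have to switch?

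In this work we show that the two questions are linked. All agents run the smooth part of the law of \citet{lin}, without its relative velocity term, on a connected undirected graph. No edge is discarded. One arbitrarily chosen agent adds a hybrid term. The first three results below hold under Assumption~\ref{as:gen}, a generic algebraic condition that requires $b\neq\mathbf 0$ and does not involve the graph.
\begin{itemize}
\item[1)] If each agent transmits one scalar, the hybrid agent achieves GAS with finitely many jumps (Theorem~\ref{T1}). Since smooth feedback cannot achieve GAS, one hybrid agent is the minimum.
\item[2)] With no communication, it achieves global convergence and stability up to any prescribed tolerance (Theorem~\ref{T2}).
\item[3)] The designs in 1) and 2) use a model of the network. With the scalar signal, a clock and a counter, one controller works without knowing the graph, its size, the masses or the inertias (Theorem~\ref{T3}).
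\item[4)] If $b=\mathbf 0$, no fixed number of controlled agents suffices on all connected graphs, whatever their location, information and inputs (Theorem~\ref{T4}).
\end{itemize}

The mechanism is as follows. For $b\neq \mathbf 0$, the law joins the bodies by linear springs attached away from their centers of mass. These springs can carry arbitrarily large forces to remote bodies, where the forces become torques. By vibrating, one agent can then impose strong attitude potentials on all the others. The total impulse that it feeds into the springs reveals which attitudes are present in the network.

Several of our tools are known. Averaged potentials are classical in vibrational control \citep{bullo}. Their repeated use, with constant sums of squared gradients providing both signs, is a saturation method; see \citet{chambrion}, \citet{kazandjian} and \citet{parada}. In those works the controlled potentials act directly on the system, whereas here they must be transmitted through a network. Our probing step follows \citet{sussmann} and \citet{sontag}; see also \citet{shim}. The enumeration in Theorem~\ref{T3} goes back to \citet{martensson}. Single-node control has been studied for strongly coupled networks in Euclidean space \citep{chen} and for polynomial oscillator networks \citep{cuneo}. Graph symmetries obstruct single-leader controllability and flatness \citep{rahmani,zelazo}. Our results include symmetric networks of identical bodies, which need not be controllable or observable.

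\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm of a signal, and $e_1,e_2,e_3$ for the standard basis of $\RR^3$. The letter $C$ stands for positive constants that may change from line to line, and $f\asymp g$ means $f/C\le g\le Cf$. The maps $(\cdot)^\times$ and $\psi$ are defined by $y^\times z=y\times z$ and $\psi(A)^\times=\frac12(A-A\T)$. The rotation by the angle $\theta$ about the unit vector $a$ is $\mathcal R_a(\theta,a)$.

\subsection{The Groups $\SO(3)$ and $\SE(3)$}
A pose is a matrix $X=\left[\begin{smallmatrix}R&p\\ \mathbf 0&1\end{smallmatrix}\right]\in\SE(3)$ with $R\in\SO(3)$ and $p\in\RR^3$. The body gradient $\partial g\in\RR^3$ of a function $g$ on $\SO(3)$ is defined by $\dot g=\omega\T\partial g$ along $\dot R=R\omega^\times$. For example,
\begin{equation}\label{grad}
\partial(e\T Ra)=a\times R\T e,\qquad e,a\in\RR^3 .
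\end{equation}
For a function of several attitudes, $\partial_i$ is the body gradient with respect to $R_i$.

\subsection{Graph Theory}
The undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ has vertices $\mathcal V=\{0,\dots,n\}$ with $n\ge1$, neighbor sets $\mathcal N_i$ and Laplacian $L$. The hybrid agent is labeled $0$, and the others are called \emph{followers}. Deleting row and column $0$ of $L$ gives $L_f$. If $\mathcal G$ is connected, then $L_f$ is positive definite, and $\exp(-Lt)$ is stochastic with positive entries for $t>0$.

\subsection{Results Used}
Hybrid solutions, the hybrid basic conditions and GAS are understood as in \citet{goebel}. We also use two known facts.
\begin{itemize}
\item[(F1)] Let $f(t,\theta,x)$ be smooth and periodic in $\theta$, with mean $\bar f(t,x)$. Suppose that the solutions of $\dot x=\bar f(t,x)$ from a compact set exist on $[0,T]$. Then the solutions of $\dot x=f(t,\Omega t,x)+O(1/\Omega)$, with a remainder uniform on compact sets, converge to them as $\Omega\to\infty$, uniformly in $t\in[0,T]$ and in the initial state \citep{sanders}.
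\item[(F2)] The germs of real-analytic functions along a compact semianalytic set $K$ form a Noetherian ring \citep{frisch}. Hence a decreasing sequence of subsets of $K$, each the common zero set of a family of such functions, is eventually constant.
\end{itemize}

\section{Problem Statement}
Body $i\in\mathcal V$ has mass $m_i>0$, inertia $J_i=J_i\T>0$, pose $X_i$ and body-frame velocity $\xi_i=[\omega_i\T,v_i\T]\T$, where $v_i=R_i\T\dot p_i$. Under a torque $\tau_i$ and a force $f_i$ it obeys
\begin{equation}\label{plant}
\dot R_i=R_i\omega_i^\times,\quad J_i\dot\omega_i=J_i\omega_i\times\omega_i+\tau_i,\quad m_i\ddot p_i=R_if_i .
\end{equation}
Following \citet{lin}, let
\[
V(X)=\tfrac12\tr\big((I_4-X)\mathbb A(I_4-X)\T\big),\quad \mathbb A=\begin{bmatrix}A&b\\ b\T&d\end{bmatrix},
\]
where $d>0$, $W:=A-bb\T/d$ is positive semi-definite, and $\bar W:=\frac12(\tr(W)I_3-W)$ is positive definite. We take $(W,b,d)$ as the free parameters. With $c:=b/d$ and $y_i:=p_i+R_ic$,
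\[
V(X_j^{-1}X_i)=\tr\big(W(I_3-R_j\T R_i)\big)+\tfrac d2\|y_i-y_j\|^2 .
\]
Every agent applies the gradient law
\begin{equation}\label{law}
\begin{aligned}
\tau_i&=-2\textstyle\sum_{j\in\mathcal N_i}\psi(WR_j\T R_i)+c\times R_i\T F_i-k_i\omega_i,\\
f_i&=R_i\T F_i-k_iv_i,\qquad F_i:=-d\textstyle\sum_{j\in\mathcal N_i}(y_i-y_j),
\end{aligned}
\end{equation}
with $k_i>0$. This law uses only relative poses and the agent's own velocity. For $k_i=k_\xi$, it is the controller of \citet{lin} with $\theta_k\equiv0$, $k_e=0$ and the factor $k_X/2$ absorbed in $\mathbb A$.

Agent $0$ alone adds an input $w\in\RR^6$ to $[\tau_0\T,f_0\T]\T$. The result is a real-analytic control system with state and output
\begin{align*}
x&=\big((X_0^{-1}X_i)_{i\ge1},(\xi_i)_{i\ge0}\big)\in\SE(3)^n\times\RR^{6(n+1)},\\
h(x)&=\big((X_0^{-1}X_j)_{j\in\mathcal N_0},\xi_0\big).
\end{align*}
The energy
\[
E(x)=\textstyle\sum_{\{i,j\}\in\mathcal E}V(X_j^{-1}X_i)+\frac12\sum_{i}\big(\omega_i\T J_i\omega_i+m_i\|v_i\|^2\big)
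\]
vanishes at the state $x^*$ of synchronized rest.

\begin{assum}\label{as:graph}
The graph $\mathcal G$ is connected.
\end{assum}

Under this assumption $E$ has compact sublevel sets, and $x^*$ is its only zero.

\begin{lem}\label{lem:free}
Under Assumption~\ref{as:graph}, the following hold.
\begin{itemize}
\item[(a)] $\dot E\le\|w\|^2/(4k_0)$. In particular, solutions exist for all $t\ge0$ if $w$ is locally square integrable.
\item[(b)] For $w=\mathbf 0$, every solution approaches the set of equilibria. The least energy $E_1$ of an equilibrium other than $x^*$ is positive and depends only on $\mathcal G$ and $W$. The point $x^*$ is exponentially stable, uniformly on $\{E\le E_1/2\}$.
\item[(c)] There are $C_0,\lambda>0$ such that, for $w=\mathbf 0$,
\[
E(x(t))\le C_0e^{-\lambda t}E(x(0))+C_0 .
\]
\end{itemize}
\end{lem}
\begin{pf}
One has $\dot E=-\sum_ik_i\|\xi_i\|^2+\xi_0\T w$. This gives (a) and, by the invariance principle, the first claim of (b). At an equilibrium all $F_i$ vanish. So the $y_i$ coincide, and the attitudes are critical for $\sum_{\mathcal E}\tr(W(I_3-R_j\T R_i))$. The Hessian of $E$ at $x^*$ is positive definite. Thus $x^*$ is an isolated equilibrium and $E_1>0$. The invariance principle applied to the linearization shows that it is Hurwitz. Since $\{E\le E_1/2\}$ is a compact subset of the basin of $x^*$, (b) follows.

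The variables $(p_i-p_0,\dot p_i)$ obey a Hurwitz linear system driven by the bounded signals $R_ic$. Moreover, $\frac{d}{dt}\frac12\omega_i\T J_i\omega_i\le-\frac{k_i}2\|\omega_i\|^2+C(1+\|F_i\|^2)$. Together these give (c).
\end{pf}

Next we state the condition on the coupling. For a positive definite $M\in\RR^{3\times3}$, put $K(M)=(c^\times)\T Mc^\times$ and define the matrix $\Xi(M)$ by
\begin{equation}\label{Xi}
\begin{aligned}
\Xi(M)a={}&\textstyle\sum_{l=1}^3\big(M(a\times e_l)\big)\times\big(K(M)e_l\big)\\
&+K(M)\big(\tr(M)I_3-M\big)a .
\end{aligned}
\end{equation}
Let $M_i:=k_iJ_i^{-1}$ and $\Xi_i:=\Xi(M_i)$.

\begin{assum}\label{as:gen}
For all followers $i$ and $j$:
(a) $\Xi_i$ is invertible, and $c$ and $\Xi_ic$ are linearly independent;
(b) either $M_i=M_j$, or $\Xi_i$ and $\Xi_j$ have no common complex eigenvalue.
\end{assum}

We call a body \emph{non-spherical} if its inertia is not a multiple of $I_3$.

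\begin{lem}\label{lem:gen}
Assumption~\ref{as:gen} holds in each of these cases:
\begin{itemize}
\item[1)] for almost every $b$, if the followers have the same non-spherical inertia and the same gain;
\item[2)] for almost every $(b,k_1,\dots,k_n)$, if the followers are non-spherical;
\item[3)] for almost every $(J_1,\dots,J_n)$, given any $b\ne\mathbf 0$ and any gains.
\end{itemize}
\end{lem}
\begin{pf}
The matrix $\Xi$ is homogeneous quadratic in $c$ and in $M$, and equivariant under rotations of the body frame. Normalize $\|c\|=1$ and choose a frame in which $c=e_3$ and
\[
M=\begin{bmatrix}\mu_1&0&\alpha\\0&\mu_2&\beta\\ \alpha&\beta&\mu_3\end{bmatrix}.
\]
Then $K(M)=\diag(\mu_2,\mu_1,0)$ and, with $\delta=\mu_1-\mu_2$,
\begin{equation}\label{Ximat}
\Xi(M)=\begin{bmatrix}\mu_2^2-\delta\mu_3&0&\delta\alpha\\0&\mu_1^2+\delta\mu_3&-\delta\beta\\ \mu_1\alpha&\mu_2\beta&-\mu_1^2-\mu_2^2\end{bmatrix}.
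\end{equation}
Fix a non-spherical $M$. Take $e_2$ along an eigenvector for the middle eigenvalue, and turn $c$ in the plane orthogonal to it. For some direction $\delta=0$, and then $\det\Xi\neq0$. For a generic direction $\delta\alpha\ne0$, and then $c\times\Xi c\neq\mathbf 0$. Thus $\det\Xi$ and $c\times\Xi c$ are nonzero polynomials in $c$, which proves 1).

Since $\Xi_i=k_i^2\Xi(J_i^{-1})$, two such invertible matrices share an eigenvalue for only finitely many ratios $k_i/k_j$. This proves 2). For 3), rotate and scale the examples just found. This shows that the determinants, cross products and resultants involved are nonzero polynomials in $(M_1,\dots,M_n)$.
\end{pf}

\begin{rem}
Switching on the edges does not by itself handle cycles. On a cycle of length $l$, start at rest with equal $y_j$, with $R_j=\mathcal R_a(2\pi j/l,e_3)$ and with $\theta_k=0$. The nonincreasing Lyapunov function of \citet{lin} then has the value $O(1/l)$. For large $l$ their scheme never jumps, and each relative attitude stays near $I_3$. The loop of attitudes therefore remains noncontractible.
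\end{rem}

Our objective is to bring every initial state to $x^*$ by means of $w$ alone.

\section{Potential Function Design through a Single Agent}
Assumptions~\ref{as:graph} and~\ref{as:gen} are in force throughout this section.

\subsection{Virtual Potential Functions}
Agent $0$ is fully actuated, so it can follow any smooth curve that matches its initial pose and velocity. Fix $T>0$ and a smooth reference curve $(R_0(t),\bar y_0(t))$ for $(R_0,y_0)$. Given a smooth function $G(t,R_1,\dots,R_n)$, let $\Sigma_G$ denote the follower equations \eqref{plant}--\eqref{law} along this curve, with the \emph{virtual torque} $-\partial_iG$ added to each $\tau_i$. Solutions of $\Sigma_G$ exist on $[0,T]$, because the positions obey a linear system with bounded input and the gyroscopic term does no work. Let $\Phi_G$ be the time-$T$ map of $\Sigma_G$.

Some of these maps can be produced exactly. Write $D=d/dt$ and define the polynomials
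\begin{align*}
\mathcal L(D)&=\diag(m_iD^2+k_iD)+dL_f,\\
\chi(D)&=\det\mathcal L(D)/\det\mathcal L(0),\\
\varpi(D)&=\chi(D)\mathcal L(D)^{-1}dL_f\mathbf 1,\\
P_i(D)&=(m_iD^2+k_iD)\varpi_i(D)=\textstyle\sum_{\ell\ge1}P_{i\ell}D^\ell .
\end{align*}
Since $\varpi(0)=\mathbf 1$, we have $P_{i1}=k_i$ on every graph.

Let $z\in C_c^\infty((0,T),\RR^3)$, and let agent $0$ follow $R_0$ and $y_0=\bar y_0-\chi(D)z$, with no virtual torque present. The variables $\tilde p_i=p_i+\varpi_i(D)z$ satisfy the translational equations for the reference $\bar y_0$. The corresponding forces $\tilde F_i$ obey $F_i=\tilde F_i-P_i(D)z$. By \eqref{grad} and \eqref{law}, the system in the new variables is $\Sigma_{G_z}$, where
\[
G_z:=\sum_{\ell\ge1}(D^\ell z)\T\varphi_\ell,\qquad \varphi_\ell:=\sum_{i=1}^nP_{i\ell}R_ic .
\]
Near $t=0$ and $t=T$ one has $\tilde p_i=p_i$. Hence $\Phi_{G_z}$ is the time-$T$ map of the true followers for this motion of agent $0$.

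We call $G$ \emph{realizable} if $\Phi_G$ is a limit of maps $\Phi_{G_z}$, uniformly on compact sets. Let $\mathcal S$ be the space of functions $\sum_{i=1}^ng_i(R_i)$ with polynomial $g_i$. It is closed under the product
\[
\Gamma(g,g'):=\textstyle\sum_{i=1}^n(\partial_ig)\T J_i^{-1}\partial_ig' .
\]
Let $\mathcal D=C_c^\infty((0,T),\RR)$. For a subspace $\mathcal P\subset\mathcal S$, let $\mathcal D\otimes\mathcal P$ be the set of finite sums $\sum_\alpha a_\alpha(t)g_\alpha$ with $a_\alpha\in\mathcal D$ and $g_\alpha\in\mathcal P$. We call $\mathcal P$ \emph{admissible} if it contains the constants, it is invariant under the common rotations $(R_i)\mapsto(QR_i)$, and $G_z+H$ is realizable for all $z$ and all $H\in\mathcal D\otimes\mathcal P$. The constants form an admissible space.

\begin{lem}\label{lem:avg}
Let $\kappa\ge1$. Let $\mathcal P$ be admissible and contain the components of $\varphi_\ell$ for all $\ell>\kappa$. Let $\mathcal Q$ be spanned by $\mathcal P$ and the components of $\varphi_\kappa$. Then $\mathcal P+\spn\Gamma(\mathcal Q,\mathcal Q)$ is admissible.
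\end{lem}
\begin{pf}
See Appendix~\ref{app:avg}.
\end{pf}

The coefficients of the $\varphi_\ell$ in $G_z$ are derivatives of one signal and cannot be chosen independently. The next proof frees them one at a time, starting from the highest order.

\begin{prop}\label{prop:pot}
For all $\Lambda,r\in\RR$, $Q\in\SO(3)$ and $e,a\in\RR^3$, the following functions are realizable:
\begin{align}
G^{\rm sync}&=\Lambda\textstyle\sum_{i=1}^nk_i\tr(I_3-Q\T R_i),\label{Gsync}\\
G^{\rm test}&=-\Lambda\textstyle\sum_{i=1}^nk_i(e\T R_ia-r)^2.\label{Gtest}
\end{align}
\end{prop}
\begin{pf}
\emph{Step 1: descent in the order.} Let $\mathcal P$ satisfy the hypothesis of Lemma~\ref{lem:avg} for some $\kappa$. The constants do so for $\kappa=\max_i\deg P_i$. An increasing union of admissible spaces is admissible. By iterating the lemma we may therefore assume that $\Gamma(\mathcal Q,\mathcal Q)\subset\mathcal P$.

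For $\mathbf a=(a_1,\dots,a_n)\in\RR^{3n}$, put $g^e_{\mathbf a}=\sum_ie\T R_ia_i$. Then $e\T\varphi_\kappa=g^e_{\mathbf c}$ with $\mathbf c=(P_{i\kappa}c)_i$, and \eqref{grad} gives
\[
\Gamma(g^e_{\mathbf c},g^{e'}_{\mathbf c})=\textstyle\sum_iP_{i\kappa}^2\,e\T R_iK(J_i^{-1})R_i\T e' .
\]
For symmetric $K$, with $\epsilon=R\T e$ and $\epsilon'=R\T e'$, one has $\partial(\epsilon\T K\epsilon')=K\epsilon'\times\epsilon+K\epsilon\times\epsilon'$. Every orthonormal basis $(\epsilon_l)$ satisfies $\sum_l(\epsilon_l^\times)\T M\epsilon_l^\times=\tr(M)I_3-M$, and the sum in \eqref{Xi} is the same in every such basis. Taking $\epsilon_l=R_i\T e_l$ for body $i$ yields
\begin{equation}\label{contract}
\sum_{l=1}^3\Gamma\big(\Gamma(g^e_{\mathbf c},g^{e_l}_{\mathbf c}),g^{e_l}_{\mathbf a}\big)=g^e_{\mathbf Z\mathbf a},
\end{equation}
where $\mathbf Z=\blkdiag\big((P_{i\kappa}/k_i)^2\Xi_i\big)$. By induction, $g^e_{\mathbf Z^j\mathbf c}\in\mathcal P$ for all $e$ and all $j\ge1$.

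The vector $\mathbf c$ is supported on the blocks with $P_{i\kappa}\ne0$, and $\mathbf Z$ is invertible on these blocks. By the Cayley--Hamilton theorem, $\mathbf c\in\spn\{\mathbf Z^j\mathbf c:j\ge1\}$. So $\mathcal P$ contains the components of $\varphi_\kappa$, and we may pass to $\kappa-1$. After the step $\kappa=1$, where $P_{i1}=k_i$, we have an admissible $\mathcal P$ such that $\Gamma(\mathcal P,\mathcal P)\subset\mathcal P$ and
\begin{equation}\label{poly}
\textstyle\sum_ik_i\,e\T R_i\,f(\Xi_i)c\in\mathcal P
\end{equation}
for all $e$ and all real polynomials $f$.

\emph{Step 2: linear functions.} Let $\mathcal I$ be the set of all followers with a given value $M$ of $M_i$. Put $\hat g^e_a=\sum_{i\in\mathcal I}k_ie\T R_ia$, and let $\mathcal U$ be the space of all $a$ such that $\hat g_a^e\in\mathcal P$ for every $e$. By Assumption~\ref{as:gen}(b) and the Chinese remainder theorem, $f$ can be chosen to annihilate every $\Xi_j$ with $j\notin\mathcal I$, while $f(\Xi(M))$ equals $I_3$ or $\Xi(M)$. Thus $\mathcal U$ contains the independent vectors $a=c$ and $a'=\Xi(M)c$. Expansion in coordinates gives
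\[
\Gamma(\hat g^e_a,\hat g^{e'}_{a'})-\Gamma(\hat g^{e'}_a,\hat g^e_{a'})=\hat g^{e\times e'}_{M(a\times a')} .
\]
So $M(a\times a')\in\mathcal U$. This vector has a positive inner product with $a\times a'$. Hence $\mathcal U=\RR^3$.

\emph{Step 3: quadratic functions.} For every $a$, the space $\mathcal P$ contains $\Gamma(\hat g_a^e,\hat g_a^e)=\sum_{i\in\mathcal I}k_iq_a(R_i\T e)$, where
\begin{align*}
q_a(\epsilon)&=(a\times\epsilon)\T M(a\times\epsilon)\\
&=\det M\big[(a\T M^{-1}a)(\epsilon\T M^{-1}\epsilon)-(a\T M^{-1}\epsilon)^2\big].
\end{align*}
Summing $q_a$ over a basis that is orthonormal for $M^{-1}$ gives $2\det(M)\,\epsilon\T M^{-1}\epsilon$. So the span of the $q_a$ contains the square of every linear form.

Summing over the sets $\mathcal I$, we find that \eqref{Gsync} and \eqref{Gtest} lie in $\mathcal P$. Finally, let $G\in\mathcal P$. If $\beta\in\mathcal D$ takes values in $[0,1]$ and tends to $1$ in $L^1$, then $\Phi_{\beta G}\to\Phi_G$ uniformly on compact sets. Hence $G$ is realizable.
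\end{pf}

For large $\Lambda$, these potentials dominate the interactions between the bodies.

\begin{lem}\label{lem:trap}
Let $U$ be smooth on $\SO(3)$. Let $\mathcal O$ be a connected component of a set $\{U<\bar U\}$, and suppose that $0\le U\le C\|\partial U\|^2$ on $\mathcal O$. Consider
\[
\dot R=R\omega^\times,\quad J\dot\omega=J\omega\times\omega-k\omega-\Lambda k\,\partial U+\Delta(t),
\]
with $\|\Delta(t)\|\le\bar\Delta$ and initial states in a fixed compact subset of $\mathcal O\times\RR^3$. Then, for all large $\Lambda$, $R(t)$ stays in $\mathcal O$ and $\limsup_{t\to\infty}U(R(t))\le C'/\Lambda$, with $C'$ independent of $\Lambda$.
\end{lem}
\begin{pf}
Let $\mathcal W=\frac12\omega\T J\omega+\Lambda kU+\epsilon\,\omega\T J\partial U$ with a constant $\epsilon>0$. The derivatives of $U$ are bounded, so
\[
\dot{\mathcal W}\le-(k-\epsilon C)\|\omega\|^2-\epsilon\Lambda k\|\partial U\|^2+C\|\omega\|+C .
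\]
Fix a small $\epsilon$. As long as $R\in\mathcal O$, we get $\dot{\mathcal W}\le-\lambda'\mathcal W+C$ and $\Lambda kU\le\mathcal W+C$, with $\lambda'>0$ and $C$ independent of $\Lambda$. Hence $U(R(t))\le e^{-\lambda't}U(R(0))+C/\Lambda$. For large $\Lambda$ this is less than $\bar U$, so $R$ cannot leave $\mathcal O$.
\end{pf}

\subsection{Steering Indistinguishable States}
From now on, an \emph{input} is a function $w\in C_c^\infty((0,T),\RR^6)$ for some $T$, extended by zero. Two states are \emph{indistinguishable} if they produce the same output $h$ for all times and all inputs. By continuity, they then do so for all locally square integrable $w$. In particular, they remain indistinguishable after a common input.

\begin{prop}\label{prop:steer}
\begin{itemize}
\item[(a)] Indistinguishable states have the same set of relative attitudes $\{R_0\T R_i:1\le i\le n\}$.
\item[(b)] Let $\mathcal K$ be a compact set of pairwise indistinguishable states, and let $\eta>0$. Then a single input steers all of $\mathcal K$ into $\{E<\eta\}$.
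\end{itemize}
\end{prop}
\begin{pf}
Normalize $X_0(0)=I_4$. Indistinguishable states produce the same $\xi_0(t)$, and hence the same $X_0(t)$. So if $w$ makes agent $0$ follow a given curve from one of these states, it does so from all of them.

Take a reference curve that matches the initial pose and velocity of agent $0$ and is constant for $t\ge1$. In $\Sigma_G$ the positions obey a Hurwitz linear system driven by $\bar y_0$ and the $R_ic$. Thus the $F_i$ are bounded for $t\ge0$, independently of $G$ and uniformly on compact sets of initial states. Lemma~\ref{lem:trap} therefore applies to each follower, with its interaction torque as $\Delta$.

(a) Let $x$ and $x'$ be indistinguishable, and mark the quantities of $x'$ by a prime. In the true system, $\sigma=\sum_{i=1}^n(m_i\dot p_i+k_ip_i)$ satisfies
\[
\dot\sigma=\textstyle\sum_{i=1}^nF_i=d\sum_{j\in\mathcal N_0}(y_0-y_j).
\]
The right-hand side is determined by the output. Hence
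\begin{equation}\label{impulse}
\sigma(T)-\sigma'(T)=\sigma(0)-\sigma'(0).
\end{equation}
This identity involves only endpoint states, so it passes to $\Phi_G$ for every realizable $G$. It therefore holds along $\Sigma_{G^{\rm test}}$ for all $T$ and $\Lambda$.

Take unit vectors $e,a$ with $a\T c\ne0$. Take $r\in(-1,1)$ different from all $e\T R_i(0)a$ and $e\T R_i'(0)a$. Put $\varsigma_i(r)=\sgn(e\T R_i(0)a-r)$ and $\vartheta=e\T Ra$. Up to a constant, the virtual potential of follower $i$ is $\Lambda k_iU$, where
\begin{align*}
U&=(\varsigma_i-r)^2-(\vartheta-r)^2=(1-\varsigma_i\vartheta)(1+\varsigma_i\vartheta-2\varsigma_ir),
\end{align*}
and $\|\partial U\|^2=4(\vartheta-r)^2(1-\vartheta^2)$. For small $\delta>0$, the set $\mathcal O=\{\varsigma_i(\vartheta-r)>\delta\}$ contains $R_i(0)$ and is a component of a sublevel set of $U$. On it, $U\asymp1-\varsigma_i\vartheta\asymp\|\partial U\|^2$.

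By Lemma~\ref{lem:trap}, $R_ia=\varsigma_ie+O(\Lambda^{-1/2})$ for large $t$. Thus $e\T R_ic=\varsigma_ia\T c+O(\Lambda^{-1/2})$. The $e$-component of the position equations then gives, for large $t$,
\[
e\T p_i=e\T\bar y_0-\varsigma_ia\T c+O(\Lambda^{-1/2}),\quad e\T\dot p_i=O(\Lambda^{-1/2}).
\]
The same holds for $x'$. Letting $T\to\infty$ and then $\Lambda\to\infty$ in \eqref{impulse}, we obtain
\[
(a\T c)\textstyle\sum_ik_i\big(\varsigma_i'(r)-\varsigma_i(r)\big)=e\T(\sigma(0)-\sigma'(0)).
\]
The right-hand side does not depend on $r$, and all $k_i$ are positive. So the step functions $\sum_ik_i\varsigma_i$ and $\sum_ik_i\varsigma'_i$ jump at the same points of $(-1,1)$.

Fix a follower $j$. For almost all $(e,a)$, the number $e\T R_j'(0)a$ lies in $(-1,1)$, and so it equals some $e\T R_i(0)a$. Hence the polynomial $\prod_ie\T(R_i(0)-R_j'(0))a$ vanishes identically, and so does one of its factors. Thus $R_j'(0)=R_i(0)$ for some $i$. Exchanging $x$ and $x'$ proves (a).

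(b) By (a), only finitely many follower attitudes occur in $\mathcal K$. Choose $Q$ that differs from none of them by a half turn. Let the reference curve end at the attitude $Q$, and consider $\Sigma_{G^{\rm sync}}$. The function $U=\tr(I_3-Q\T R)$ satisfies $\|\partial U\|^2=U(4-U)$, and it equals $4$ only at half turns from $Q$. By Lemma~\ref{lem:trap}, along every solution from $\mathcal K$ all attitudes eventually stay within $O(\Lambda^{-1/2})$ of $Q$.

For $t\ge1$ the system is autonomous, and $E+G^{\rm sync}$ has derivative $-\sum_ik_i\|\xi_i\|^2$. So the solutions approach equilibria. There $y_i=\bar y_0$, and the attitudes are critical for $G^{\rm sync}+\sum_{\mathcal E}\tr(W(I_3-R_j\T R_i))$. For large $\Lambda$, this function is strictly convex in a fixed coordinate ball about $(Q,\dots,Q)$, and the center is its only critical point in the ball. Hence $E+G^{\rm sync}$ decreases to zero from every point of $\mathcal K$.

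By compactness, there is one time $T$ at which $E<\eta/2$ for all these solutions. Proposition~\ref{prop:pot} gives a true motion of agent $0$ that ends with $E<3\eta/4$ on $\mathcal K$. One smooth $w$ generates this motion from all of $\mathcal K$. Approximating it in $L^2$ by an input proves (b).
\end{pf}

\subsection{A Finite Library of Inputs}
Given an input $w_{\rm p}$ on $[0,T_{\rm p}]$, called the \emph{probe}, and a smooth matrix function $B$, define the \emph{signature} of the initial state $x$ as
\[
\zeta(x)=\int_0^{T_{\rm p}}B(t)h(x(t))\,dt\in\RR^\nu .
\]
Here $h$ is written as a vector.

\begin{lem}\label{lem:lib}
Let $0<\varepsilon<\min\{1,E_1\}$ and $\rho\ge1$. There exist a probe with $\|w_{\rm p}\|_2^2\le2k_0\varepsilon$, a function $B$, closed sets $\mathcal C_0,\dots,\mathcal C_{\bar q}$ covering $\RR^\nu$, and inputs $w_0=\mathbf 0,w_1,\dots,w_{\bar q}$ on a common interval $[0,T]$, with the following properties.
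\begin{itemize}
\item[(a)] If $E(x)\le\rho$ and $\zeta(x)\in\mathcal C_q$, then $w_{\rm p}$ followed by $w_q$ steers $x$ into $\{E<\varepsilon/8\}$.
\item[(b)] If $E(x)\le\varepsilon/4$, then $\zeta(x)\notin\mathcal C_q$ for all $q\ne0$.
\end{itemize}
With the same data, (a) and (b) persist under small changes of the masses, inertias and gains.
\end{lem}
\begin{pf}
See Appendix~\ref{app:lib}.
\end{pf}

\section{Hybrid Pose Synchronization Scheme}
\subsection{Global Asymptotic Stability}
A \emph{round} consists of the probe, followed by an input $w_q$ such that $\mathcal C_q$ contains the signature. Apply Lemma~\ref{lem:lib} with $\rho=4(C_0+1)$. Let $E^-$ and $E^+$ be the energies at the start and at the end of a round. By Lemma~\ref{lem:free}(a), a round adds a bounded amount of energy. Enlarging $T$ appends a period with $w=\mathbf 0$, which preserves Lemma~\ref{lem:lib}. By Lemma~\ref{lem:free}(c), we can thus take $T$ so large that $E^+\le E^-/4+C_0+1$. Then
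\begin{subequations}\label{round}
\begin{align}
&E^+\le\tfrac12\max\{E^-,\rho\},\label{r1}\\
&E^-\le\rho\ \Rightarrow\ E^+<\varepsilon/8,\label{r2}\\
&E^-\le\varepsilon/4\ \Rightarrow\ E\le\varepsilon\text{ throughout the round}.\label{r3}
\end{align}
\end{subequations}
For \eqref{r3}, note that the probe adds at most $\varepsilon/2$ and is followed by $w_0=\mathbf 0$.

Rounds are triggered by a scalar \emph{alarm}, which all agents compute with the smooth filter
\begin{equation}\label{alarm}
\dot s_i=-s_i-\sum_{j\in\mathcal N_i}(s_i-s_j)+\sum_{j\in\mathcal N_i}V(X_j^{-1}X_i).
\end{equation}
The alarm does not enter the control input of any follower. Let
\[
\gamma=\int_0^\infty e^{-t}\min_j[\exp(-Lt)]_{0j}\,dt>0,\qquad\bar s=\gamma E_1 .
\]

The controller of agent $0$ has a mode $q$, a timer $\tau$ and a filter state $\zeta$. The state $(q,\tau,\zeta)$ lies in the union of the sets $\{(\mathrm{idle},0,\mathbf 0)\}$, $\{\mathrm p\}\times[0,T_{\rm p}]\times\RR^\nu$ and $\{0,\dots,\bar q\}\times[0,T]\times\{\mathbf 0\}$. The flows are
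\begin{equation}\label{flow}
\begin{array}{ll}
w=\mathbf 0,& q=\mathrm{idle},\ s_0\le\bar s,\\
w=w_{\rm p}(\tau),\ \dot\tau=1,\ \dot\zeta=B(\tau)h(x),\ & q=\mathrm p,\\
w=w_q(\tau),\ \dot\tau=1,& q\in\{0,\dots,\bar q\},
\end{array}
\end{equation}
where the variables not shown are constant. Every jump resets $\tau$ and $\zeta$ to zero, and
\begin{equation}\label{jump}
\begin{array}{ll}
q^+=\mathrm p,& q=\mathrm{idle},\ s_0\ge\bar s,\\
q^+\in\{q':\zeta\in\mathcal C_{q'}\},\quad& q=\mathrm p,\ \tau=T_{\rm p},\\
q^+=\mathrm{idle},& q\in\{0,\dots,\bar q\},\ \tau=T .
\end{array}
\end{equation}
Our main result is the following.

\begin{thm}\label{T1}
Let Assumptions~\ref{as:graph} and~\ref{as:gen} hold, and let $0<\varepsilon<\min\{1,E_1,\bar s\}$. Then the closed loop \eqref{plant}, \eqref{law}, \eqref{alarm}--\eqref{jump} satisfies the hybrid basic conditions, and the point
\[
\mathcal A=\{x=x^*,\ s=\mathbf 0,\ q=\mathrm{idle}\}
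\]
is globally asymptotically stable. Every maximal solution is defined for all $t\geq0$ and has finitely many jumps.
\end{thm}
\begin{pf}
The flow and jump sets are closed, and the flow map is continuous. The jump map is locally bounded. It is nonempty and outer semicontinuous because the $\mathcal C_q$ form a finite closed cover. From every state a flow or a jump is possible, there is no finite escape time, and each round lasts $T_{\rm p}+T$. Hence maximal solutions are defined for all $t\ge0$.

Since $\exp(-Lt)$ is stochastic and the last sum in \eqref{alarm} lies in $[0,E]$,
\begin{equation}\label{sup}
\|s(t)\|_\infty\le e^{-t}\|s(0)\|_\infty+\int_0^te^{-(t-t')}E(x(t'))\,dt' .
\end{equation}
A solution that starts near $\mathcal A$ is idle. While it is idle, $E$ does not increase, and \eqref{sup} gives $\|s\|_\infty\le\max\{\|s(0)\|_\infty,E(x(0))\}<\bar s$. So it never jumps, and $\mathcal A$ is stable.

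Suppose that some solution performs infinitely many rounds. The energy does not increase between rounds. By \eqref{r1} and \eqref{r2}, all late rounds start with $E<\varepsilon/8$. By \eqref{r3}, $E\le\varepsilon$ from some time on. Then \eqref{sup} gives $\limsup s_0\le\varepsilon<\bar s$, so eventually no round can start. This contradiction shows that the number of jumps is finite.

The last mode is idle, since the other modes have bounded duration. From then on $w=\mathbf 0$ and $s_0\le\bar s$. By Lemma~\ref{lem:free}(b), the velocities tend to zero, and $E$ tends to a limit $E_\infty$ that is either $0$ or at least $E_1$. The nonnegative forcing terms in \eqref{alarm} have a sum over $i$ that tends to $2E_\infty$. By variation of constants, $\liminf s_0\ge2\gamma E_\infty$. Since $s_0\le\gamma E_1$, we conclude that $E_\infty=0$. Thus $x\to x^*$, and $s\to\mathbf 0$ by \eqref{sup}.
\end{pf}

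\begin{rem}
The input $w$ is smooth in time, also across jumps. Because the basic conditions hold, the stability is uniform and robust in the sense of \citet[Chapter~7]{goebel}.
\end{rem}

\subsection{Synchronization without Communication}
Exact GAS is in general impossible if agent $0$ sees only $h$. Suppose that $\mathcal G$ has a bridge that does not touch agent $0$. Give all bodies beyond it the attitude $\mathcal R_a(\pi,a)$, where $a$ is a unit eigenvector of $W$. Give the others the attitude $I_3$, and let all $y_i$ agree. This is an equilibrium with the same output as $x^*$. A controller that leaves $x^*$ at rest therefore also leaves this equilibrium at rest. Arbitrarily weak probing resolves the ambiguity.

\begin{thm}\label{T2}
Let Assumptions~\ref{as:graph} and~\ref{as:gen} hold, and let $0<\varepsilon<\min\{1,E_1\}$. Omit the alarm, and let agent $0$ run one round after another from $t=0$.
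\begin{itemize}
\item[(a)] If all rounds are designed for $\varepsilon$, there is a constant $C_\varepsilon$ such that every solution satisfies $E(x(t))\le\varepsilon$ for all $t\ge C_\varepsilon\big(1+\log(1+E(x(0)))\big)$.
\item[(b)] If round $j=0,1,\dots$ is designed for $\varepsilon_j=2^{-j}\varepsilon$, then $x(t)\to x^*$ along every solution.
\end{itemize}
In both cases, $E(x(0))\le\varepsilon/4$ implies $E(x(t))\le\varepsilon$ for all $t\ge0$.
\end{thm}
\begin{pf}
The level $\rho$ does not depend on $\varepsilon$. By \eqref{r1}, it is reached after at most $1+\log_2(1+E(x(0)))$ rounds. By \eqref{r2}, each later round $j$ ends with $E<\varepsilon_j/8\le\varepsilon_{j+1}/4$, where $\varepsilon_j=\varepsilon$ in case (a). By \eqref{r3}, $E\le\varepsilon_{j+1}$ throughout round $j+1$. The same induction, started at round $0$, gives the last claim.
\end{pf}

\subsection{Synchronization of an Unknown Network}
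\begin{thm}\label{T3}
Fix $\mathbb A$ and the number of neighbors of agent $0$. There is a hybrid controller for agent $0$, with inputs $(h,s_0)$ and with a clock and a counter started at zero, that has the following property. For every network satisfying Assumptions~\ref{as:graph} and~\ref{as:gen}, of any size, the point $(x,s)=(x^*,\mathbf 0)$ is stable and attracts all initial states, and the number of jumps is finite.
\end{thm}
\begin{pf}
Fix a graph and an integer $\rho\geq1$. For each choice of masses, inertias and gains that satisfies Assumption~\ref{as:gen}, Lemma~\ref{lem:lib} gives a round that steers $\{E\le\rho\}$ into $\{E<E_1/2\}$ for all nearby parameters. Countably many of these parameter neighborhoods cover all such choices. Collect the corresponding rounds for all graphs and all $\rho$. List them in a sequence in which each occurs infinitely often. Let $\beta_j$ be a bound on the total of $\|w\|_2^2$ over the first $j$ rounds of the list.

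The controller starts idle. It may remain idle while $s_0\le1/(1+t)$, and it may start the next round of the list when $s_0\ge1/(1+t)$. When round $j$ ends, at time $t_j$, it applies $w=\mathbf 0$ for the time $T_j=j+\beta_j+t_j$ and then becomes idle.

Consider any admitted network, and suppose that a solution performs infinitely many rounds. Lemma~\ref{lem:free}(a) and \eqref{sup} bound $E$ and $\|s\|_\infty$ at time $t_j$ by $C(1+\beta_j)$. By Lemma~\ref{lem:free}(c) and the choice of $T_j$, all late rounds start with $E\le C_0+1$. Hence there are arbitrarily large $j$ for which round $j$ ends with $E<E_1/2$. For such $j$, let $t'=t-t_j$. Until the next round starts, Lemma~\ref{lem:free}(b) and \eqref{sup} give $|s_0|\le C(1+\beta_j)e^{-\lambda't'}$, with $C,\lambda'>0$ independent of $j$. If $j$ is large and $t'\ge T_j$, then
\[
(1+t)|s_0|\le C(1+2t')(1+t')e^{-\lambda't'}<1 .
\]
So no further round starts, which is a contradiction.

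Thus the controller is eventually idle, with $\limsup s_0\le0$. As in Theorem~\ref{T1}, this forces $(x,s)\to(x^*,\mathbf 0)$. Finally, if $(x(0),s(0))$ is close to this point, exponential stability keeps $|s_0|<1/(1+t)$ for all $t$. No round then occurs, which proves stability.
\end{pf}

\subsection{The Coupling Is Necessary}
\begin{thm}\label{T4}
Let $b=\mathbf 0$. Fix any $W$ and $d$ as in Section~3, and any mass, inertia and gain, common to all agents. For every integer $r\ge1$ there is a connected graph with the following property. Whichever $r$ agents are allowed arbitrary inputs while the others apply \eqref{law}, there is a nonempty open set of initial states from which no inputs make the attitudes synchronize.
\end{thm}
\begin{pf}
See Appendix~\ref{app:neg}.
\end{pf}

For non-spherical bodies, Theorem~\ref{T1} applies to these same graphs for almost every $b$, however small.

\section{Example}
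We check the hypotheses for the vehicles simulated by \citet{lin}. There $J_i=\diag(0.043,0.041,0.082)$, $k_i=1$ and $b=[18.24,14.43,15.96]\T$. With $c$ normalized, the entries in \eqref{Ximat} are $(\mu_1,\mu_2,\mu_3)\approx(24.0,15.9,20.0)$, $|\alpha|<1$ and $|\beta|\approx5.3$. Hence $\delta\beta\neq0$ and $\det\Xi_i\approx-5.4\times10^7$, so Assumption~\ref{as:gen} holds. Theorems~\ref{T1}, \ref{T2} and~\ref{T3} therefore apply to any number of these vehicles under the law \eqref{law}, on any connected graph, with any one of them as the hybrid agent. If $b$ is set to zero while $W$ and $d$ are kept, Theorem~\ref{T4} applies instead.

\section{Conclusion}
Under a generic condition on the rotation--translation coupling, one hybrid agent globally synchronizes the smooth gradient network \eqref{law} on every connected undirected graph. Without the coupling, no fixed number of agents can do so on all such graphs. Working directly on $\SE(3)$ thus changes what is achievable.

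The controllers are obtained from averaging and compactness arguments. We have no bounds on the amplitude, frequency or number of the inputs in the library, and we assume full, unsaturated actuation. Explicit maneuvers of moderate size, the parameters with $b\ne\mathbf 0$ that violate Assumption~\ref{as:gen}, and directed graphs are left open.

\appendix
\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}
Fix $G=G_z+H$ with $H\in\mathcal D\otimes\mathcal P$. Take $a_\alpha\in\mathcal D$ and $g_\alpha\in\mathcal Q$ for $\alpha=1,\dots,m$. We first show that
\begin{equation}\label{avgpot}
G+\textstyle\sum_\alpha a_\alpha^2\,\Gamma(g_\alpha,g_\alpha)\quad\text{is realizable.}
\end{equation}
Write $g_\alpha=h_\alpha+u_\alpha\T\varphi_\kappa$ with $h_\alpha\in\mathcal P$ and $u_\alpha\in\RR^3$. Set
\begin{align*}
z^\Omega&=\textstyle\sum_\alpha2a_\alpha(\alpha\Omega)^{1-\kappa}\cos\big(\alpha\Omega t-(\kappa-1)\frac\pi2\big)u_\alpha,\\
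S^\Omega&=\textstyle\sum_{\ell=1}^{\kappa}(D^{\ell-1}z^\Omega)\T\varphi_\ell+\sum_\alpha2a_\alpha\cos(\alpha\Omega t)h_\alpha .
\end{align*}
By hypothesis, $\partial_tS^\Omega-G_{z^\Omega}\in\mathcal D\otimes\mathcal P$. Hence $G+\partial_tS^\Omega$ is realizable. Moreover,
\[
S^\Omega=\textstyle\sum_\alpha2a_\alpha\cos(\alpha\Omega t)g_\alpha+O(1/\Omega),
\]
uniformly in $t$ and together with all derivatives in the attitudes.

In $\Sigma_{G+\partial_tS^\Omega}$, put $\sigma_i=\partial_iS^\Omega$ and $\tilde\omega_i=\omega_i+J_i^{-1}\sigma_i$. The vector $\sigma_i$ depends only on $(t,R_i)$. Write $\nabla_\omega$ for the derivative along $\dot R_i=R_i\omega^\times$. The large torque $-\partial_t\sigma_i$ cancels, and we get $\dot R_i=R_i\omega_i^\times$ and
\[
J_i\dot{\tilde\omega}_i=J_i\omega_i\times\omega_i-k_i\omega_i+\nabla_{\omega_i}\sigma_i+\Delta_i ,
\]
with $\omega_i=\tilde\omega_i-J_i^{-1}\sigma_i$. Here $\Delta_i$ collects the interaction torque and $-\partial_iG$, and it does not depend on $\Omega$ or on the velocities. The translational equations are unchanged.

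This system has the form required in (F1). The terms linear in $\sigma_i$ have zero mean. The quadratic terms are
\[
\sigma_i\times J_i^{-1}\sigma_i-\nabla_{J_i^{-1}\sigma_i}\sigma_i=-\tfrac12\partial_i\Gamma(S^\Omega,S^\Omega),
\]
where the equality follows from $[\nabla_\omega,\nabla_{\omega'}]=\nabla_{\omega\times\omega'}$ for constant $\omega,\omega'$. The frequencies are distinct, so the mean of these terms is $-\partial_i\sum_\alpha a_\alpha^2\Gamma(g_\alpha,g_\alpha)$. Also, $\tilde\omega_i=\omega_i$ near $t=0$ and $t=T$. Therefore $\Phi_{G+\partial_tS^\Omega}$ converges, uniformly on compact sets, to the time-$T$ map for the potential in \eqref{avgpot}. This proves \eqref{avgpot}.

It remains to obtain coefficients of both signs. Let $0\ne g\in\mathcal Q$ and $\beta\in\mathcal D$. Since $g$ is polynomial, its common rotations span a finite-dimensional subspace of $\mathcal Q$. Take a rotation-invariant inner product on this subspace in which $g$ has unit norm, and an orthonormal basis $g_1=g,g_2,\dots,g_m$. The function $\sum_\alpha\Gamma(g_\alpha,g_\alpha)$ is invariant under common rotations. It also lies in $\mathcal S$. Averaging each single-body term over $\SO(3)$ shows that it is constant.

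Choose $\beta_0\in\mathcal D$ equal to $1$ on the support of $\beta$, and a constant $\bar\beta>\max|\beta|$. Put $a_1=\beta_0\sqrt{\bar\beta+\beta}$ and $a_\alpha=\beta_0\sqrt{\bar\beta}$ for $\alpha\ge2$. Then $\sum_\alpha a_\alpha^2\Gamma(g_\alpha,g_\alpha)$ equals $\beta\,\Gamma(g,g)$ plus a function of $t$ alone, which exerts no torque. Finitely many such terms can be added at once in \eqref{avgpot}. By polarization, they give all of $\mathcal D\otimes\spn\Gamma(\mathcal Q,\mathcal Q)$. The enlarged space is invariant because $\Gamma$ commutes with common rotations.

\section{Proof of Lemma \ref{lem:lib}}\label{app:lib}
Let $\mathcal K=\{E\le\rho\}$ and $\mathcal K_0=\{E\le\varepsilon/4\}$.

\emph{Step 1: the probe.} We construct a probe with the following property: two states of $\mathcal K$ that give the same output during the probe are indistinguishable at its end.

Start with the zero input on $[0,1]$. Suppose that the current input fails for some pair. Then some input $w'$ distinguishes the two end states at some time. The output difference at that time under $\theta w'$ is analytic in $\theta\in\RR$ and nonzero at $\theta=1$. So it is nonzero for arbitrarily small $\theta$. Append $\theta w'$, on an interval that includes that time, choosing $\|\theta w'\|_2^2\le2^{1-j}k_0\varepsilon$ at step $j\ge1$.

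Each step strictly shrinks the set of pairs in $\mathcal K\times\mathcal K$ with equal outputs. This set is the common zero set of a family of analytic functions. By (F2), the process stops after finitely many steps.

\emph{Step 2: the inputs.} Let $Y(x)\in L^2(0,T_{\rm p})$ be the output from $x$ during the probe. The map $Y$ is continuous on $\mathcal K$. For an input $w'$, let $\mathcal O(w')$ be the relatively open set of states in $\mathcal K$ that the probe followed by $w'$ steers into $\{E<\varepsilon/8\}$. By Step~1 and Proposition~\ref{prop:steer}(b), each fiber of $Y$ lies in some $\mathcal O(w')$.

Now let $x\in\mathcal K$ and $x'\in\mathcal K_0$ satisfy $Y(x)=Y(x')$. After the probe, $x'$ has energy at most $3\varepsilon/4<E_1$, so it converges to $x^*$ under $w=\mathbf 0$. The two solutions stay indistinguishable. By Proposition~\ref{prop:steer}(a), all relative attitudes along the solution from $x$ tend to $I_3$. This solution also approaches the set of equilibria, so it converges to $x^*$. By compactness, $Y^{-1}(Y(\mathcal K_0))\subset\mathcal O_0:=\mathcal O(w_0)$, where $w_0=\mathbf 0$ on a long enough interval.

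The relatively open sets $Y(\mathcal K)\setminus Y(\mathcal K\setminus\mathcal O(w'))$ cover the compact set $Y(\mathcal K)$. Choose a finite subcover, given by $w_0,\dots,w_{\bar q}$, and put $\mathcal O_q=\mathcal O(w_q)$. By the Lebesgue number lemma, there is $\delta>0$ such that, for each $x\in\mathcal K$, the set $\{x'\in\mathcal K:\|Y(x')-Y(x)\|_2<\delta\}$ lies in one $\mathcal O_q$. After decreasing $\delta$, it lies in $\mathcal O_0$ whenever $x\in\mathcal K_0$. Extend the $w_q$ by zero to a common interval, which does not increase the final energy.

\emph{Step 3: the decision sets.} Let $\zeta(x)$ consist of the first $\nu$ coefficients of $Y(x)$ in a smooth orthonormal basis of $L^2$. This defines $B$. Since $Y(\mathcal K)$ is compact, $\nu$ can be chosen so that the remainder has norm below $\delta/2$ on $\mathcal K$. Then each fiber of $\zeta$ in $\mathcal K$ lies in one $\mathcal O_q$, and it lies in $\mathcal O_0$ if it meets $\mathcal K_0$. Hence the open sets
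\begin{align*}
\mathcal U_0&=\RR^\nu\setminus\zeta(\mathcal K\setminus\mathcal O_0),\\
\mathcal U_q&=\RR^\nu\setminus\zeta\big((\mathcal K\setminus\mathcal O_q)\cup\mathcal K_0\big),\quad q\ge1,
\end{align*}
cover $\RR^\nu$. Shrink them to a closed cover $\mathcal C_q\subset\mathcal U_q$. Properties (a) and (b) follow.

Finally, suppose that (a) or (b) fails along a sequence of parameters converging to the given ones. Pass to a subsequence along which $q$ is constant and the offending states converge. The set $\mathcal C_q$ is closed, and solutions depend continuously on the parameters. So the property fails in the limit, which is a contradiction.

\section{Proof of Theorem \ref{T4}}\label{app:neg}
For $b=\mathbf 0$, the attitude equations do not involve the positions, and each edge transmits a bounded torque. Write $V_R(R)=\tr(W(I_3-R))$. Since $\bar W>0$, we have $V_R(R)\asymp\|I_3-R\|^2$.

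Define a \emph{block} as a clique of $n_c$ agents joined by one edge to a cycle of $l$ agents. Form the graph from a central vertex and $r+1$ blocks, with one edge from the center to the clique of each block. Any $r$ agents miss some block, and we consider that block. We show that its clique shields its cycle from all inputs. The constants below do not depend on $n_c$.

\emph{Step 1: the clique moves slowly.} In this step, sums and stacked vectors range over the clique. Put
\begin{gather*}
\Phi=\textstyle\sum_{i<j}V_R(R_j\T R_i),\qquad E_c=\Phi+\frac12\sum_i\omega_i\T J\omega_i,\\
\bar R=\textstyle\frac1{n_c}\sum_iR_i,\qquad\varrho^2=\min_{Q\in\SO(3)}\sum_i\|R_i-Q\|^2 .
\end{gather*}
From $n_c\varrho^2\le\sum_{i,j}\|R_i-R_j\|^2\le4n_c\varrho^2$ we get $\Phi\asymp n_c\varrho^2$.

Suppose that $\varrho\le\varrho_0$, where $\varrho_0$ is a small constant. The minimizer $Q$ is then the polar factor of $\bar R$, and it depends smoothly on $\bar R$. Since $Q\T\bar R$ is symmetric, the vectors $\eta_i=\psi(Q\T R_i)$ sum to zero. Therefore
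\[
Q\T R_i=I_3+\eta_i^\times+O(\|\eta_i\|^2),\quad Q\T\bar R=I_3+O(\varrho^2/n_c),
\]
and $\|\eta\|\asymp\varrho$. The clique exerts the torque $-n_cg_i$ on its member $i$, where
\[
g_i=2\psi(W\bar R\T R_i)=2\bar W\eta_i+O(\|\eta_i\|^2+\varrho^2/n_c).
\]
For small $\varrho_0$ this gives $\|g\|\asymp\varrho$, and so $n_c\|g\|^2\asymp\Phi$. Also, $\|\dot{\bar R}\|\le C\|\omega\|/\sqrt{n_c}$ and hence $\|\dot g\|\le C\|\omega\|$.

Only two edges leave the clique, so the stacked external torque is bounded. For a small constant $\epsilon>0$, the function $\mathcal W=E_c+\epsilon\sum_i\omega_i\T Jg_i$ satisfies $E_c/2-C\le\mathcal W\le2E_c+C$ and
\begin{align*}
\dot{\mathcal W}&\le-(k-\epsilon C)\|\omega\|^2-\epsilon n_c\|g\|^2+C\|\omega\|+C\\
&\le-\lambda'\mathcal W+C .
\end{align*}
So if $E_c(0)<1$, then $E_c\le C$ and $\varrho^2\le C/n_c$ as long as $\varrho\le\varrho_0$. For large $n_c$ these bounds therefore hold for all time. Whatever happens outside the clique,
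\begin{equation}\label{shield}
\|R_i-Q\|+\|\dot Q\|\le C/\sqrt{n_c}\quad\text{for all }t\ge0 .
\end{equation}

\emph{Step 2: the cycle stays twisted.} Number the cycle by $j=1,\dots,l$ modulo $l$, with agent $1$ joined to the clique, and put $S_j=Q\T R_j$. By \eqref{shield}, the equations for $(S_j,\omega_j)$ differ by a uniform $O(n_c^{-1/2})$ from those of the cycle joined to a fixed body with attitude $I_3$. The latter system dissipates the energy
\[
E_l=V_R(S_1)+\textstyle\sum_j\big(V_R(S_j\T S_{j+1})+\frac12\omega_j\T J\omega_j\big).
\]
Let $V_\pi>0$ be the minimum of $V_R$ over half turns. The state at rest with $S_j=\mathcal R_a(2\pi(j-1)/l,e_3)$ has $E_l=O(1/l)$. Fix $l$ so large that this value is below $V_\pi/2$.

By Sard's theorem, there is a level $\bar E\in(V_\pi/2,V_\pi)$ that contains no equilibrium. The unperturbed time-one map then sends the compact set $\{E_l\le\bar E\}$ into $\{E_l<\bar E\}$. Fix $n_c$ large. By continuous dependence, perturbed solutions that start in $\{E_l\le\bar E\}$ lie in this set at all integer times, and they satisfy $E_l<V_\pi$ in between.

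Consequently, no edge of the cycle ever reaches a half turn. The loop that joins consecutive attitudes by shortest geodesics thus varies continuously and keeps its homotopy class. This loop is noncontractible for all initial states with $E_c<1$ and with the cycle near the twisted state above. These states form a nonempty open set. Near synchronization the loop is contractible, so no inputs synchronize any of them.

\end{document}
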